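# Identification of Noninvertible Lipschitz Nonlinearities in Gaussian Wiener Systems at the Parametric Rate at Almost Every Level

Claude

*Autonomous unpublished manuscript*

*Abstract*— **A Wiener system with white Gaussian input is identified. Gaussian noise of unknown variance acts between the two subsystems, the output is measured exactly, and one lag at which the impulse response does not vanish is known. The characteristic $m$, defined up to a scaling of its argument, need not be invertible. A moment algorithm is proposed and shown to be consistent in measure for every Borel $m$. For each nonconstant Lipschitz $m$, it recovers every point of $m^{-1}(y)$ at the rate $n^{-1/2}$ in probability at almost every $y$. It recovers $m(v)$ at the same rate at almost every $v$ at which $m'(v)\ne0$. For white noise of positive variance, the rate is locally optimal, it cannot hold uniformly over Lipschitz characteristics, and the restriction $m'(v)\neq0$ cannot be dropped.**

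*Keywords*— **System identification, Wiener system, nonparametric estimation, noninvertible characteristic, Markov moment problem**

## I. Introduction

Block oriented identification treats a nonlinear system as a known arrangement of simple parts whose interconnecting signals are hidden. In the Wiener system, a linear dynamic part feeds a memoryless nonlinearity $m$. When noise enters between the two, the argument of $m$ cannot be computed even if the linear part is known. This is the case studied here.

Greblicki [1] noticed that, for Gaussian signals and an invertible $m$, the regression of the input on the output is proportional to $m^{-1}$. For differentiable Lipschitz $m$, he proved that a kernel estimate of this regression converges at almost every point of the output range. Under further smoothness he obtained the rate $n^{-1/3}$. Other algorithms and sharper rates based on the same regression can be found in Greblicki and Pawlak [2]. In the invertible case the rate $n^{-1/2}$ is in fact classical. It follows from the normal scores transformation, see e.g. Klaassen and Wellner [3]. For independent observations, Horowitz [4] obtained it with an unknown noise law.

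Much less is known without invertibility. Greblicki [5] admits a general characteristic but recovers only its invertible part. Pawlak, Hasiewicz, and Wachel [6] and Mzyk [7] recover noninvertible characteristics when the noise is added after the nonlinearity. With inner noise, Hagenblad, Ljung, and Wills [8] treat parametric models. Song and Chen [9] invert the Weierstrass transform and prove consistency for polynomial $m$. Statistically, the problem is a regression with Berkson errors. For Gaussian errors of known variance, deconvolution gives logarithmic rates over classes of finite smoothness, see Delaigle, Hall, and Qiu [10] and Meister [11]. Schennach [12] handles an unknown error law by means of an additional instrument.

In this paper, we show that the rate $n^{-1/2}$ survives the loss of invertibility. In the Gaussian model of [1], it holds for every nonconstant Lipschitz $m$, at almost every level $y$, on every branch of $m^{-1}(y)$. There may be infinitely many branches, and neither their number nor the noise variance is known. To our knowledge, no polynomial rate has been established before for general Lipschitz characteristics with inner noise. The rate is for a fixed system, and we prove that it cannot be uniform.

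The method has several sources. The stable recovery of a set $\{p\ge0\}$ from finitely many moments, $p$ a polynomial, is the superresolution property of the Markov moment problem, see Lewis [13], Gamboa and Gassiat [14], and Putinar [15]. Interpolating test functions are used to locate spikes by Candès and Fernandez-Granda [16]. Estimating an unknown Gaussian variance by moving to the boundary of a moment space is due to Lindsay [17]; see also Wu and Yang [18]. Our penalty is scaled as in Burger and Osher [19], and our window is chosen by the method of Goldenshluger and Lepski [20]. What we add is a stability inequality for sets with infinitely many boundary points, in which an entire function replaces the polynomial. We show that it applies at almost every level of a Lipschitz function, and we build from it an algorithm with the exact rate $n^{-1/2}$.

## II. Identification Problem

The system is described by

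$$W_i=\sum_{j\ge0}\kappa_jU_{i-j},\qquad V_i=W_i+Z_i,\qquad Y_i=m(V_i),\tag{1}$$

where $\sum_j|\kappa_j|<\infty$ and $m:\mathbb R\to\mathbb R$ is a Borel function. The input $\{U_i\}$ is white and Gaussian, with zero mean and variance $\sigma_u^2>0$. The noise $\{Z_i\}$ is a zero-mean stationary Gaussian process, independent of the input, with absolutely summable covariances. It may be colored and it may vanish.

All that is known is a lag $d$ with $\kappa_d\ne0$. We observe $(U_{i-d},Y_i)$, $i=1,\dots,n$. The system of [1] is a special case with $d=1$.

A nonzero factor can be moved from $V_i$ into $m$ without changing the observations. We fix it by requiring $\operatorname{var}V_i=1$ and $\kappa_d>0$. The correlation of $U_{i-d}$ and $V_i$ is then an unknown number $\rho\in(0,1]$.

We call a $\{0,1\}$-valued function $\chi$ *sparse* if there is a locally finite set $S$ with

$$\#(S\cap[-R,R])=o(R^2)\quad\text{as }R\to\infty,\tag{2}$$

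such that $\chi$ is almost everywhere equal to 0 and 1 alternately on the consecutive intervals of $\mathbb R\setminus S$. The points of $S$ are its *crossings*. A level $y$ is sparse if

$$\chi_y(v)=\mathbf 1\{m(v)\le y\}$$

is sparse, and its set of crossings is denoted by $S_y$.

By Lemma 1 in the Appendix, almost every level is sparse in each of the following cases:

- $m$ is Lipschitz. Then also $S_y=m^{-1}(y)$ for almost every $y$.
- More generally, $m$ has locally bounded variation and $\int(1+v^2)^{-1}|dm(v)|<\infty$.
- $m$ is piecewise monotone, by which we always mean finitely many pieces. Then every level is sparse.

Let $\gamma$ be the standard normal law, $\phi$ its density, and $H_k$ the Hermite polynomials orthonormal with respect to $\gamma$. Put

$$c_k(f)=\int fH_k\,d\gamma,\qquad \|f\|_\rho=\sum_{k\ge0}(\rho/4)^k|c_k(f)|.$$

For $0\le s<1$, let $T_sf(v)=\int f(sv+\sqrt{1-s^2}\,x)\,d\gamma(x)$, so that $c_k(T_sf)=s^kc_k(f)$. If $0\le f\le1$, then $|c_k(f)|\le1$, and $T_sf$ is Lipschitz with constant $(1-s)^{-1/2}$. We write $X_n=O_P(b_n)$ if $X_n/b_n$ is bounded in probability.

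Since $E[H_k(U_{i-d}/\sigma_u)\mid V_i]=\rho^kH_k(V_i)$, we have

$$a_k(y):=E\big[H_k(U_{i-d}/\sigma_u)\mathbf 1\{Y_i\le y\}\big]=\rho^kc_k(\chi_y).\tag{3}$$

The regression in [1] uses the cases $k=0,1$. For an even $m$ it vanishes identically, so we shall need the higher orders.

## III. Nonlinear Subsystem Identification

The algorithm has four steps.

*Step 1: Moments.* Let $\hat\sigma^2=n^{-1}\sum_iU_{i-d}^2$ and $K=\lceil\log_4n\rceil$. For $0\le k\le K$, compute

$$\hat a_k(y)=\frac1n\sum_{i=1}^nH_k(U_{i-d}/\hat\sigma)\mathbf 1\{Y_i\le y\}.$$

*Step 2: Fit.* Divide $\mathbb R$ into $n$ intervals of $\gamma$-measure $1/n$. Let $\mathcal G_n$ consist of the functions $g_y(v)$ that are constant in $v$ on each interval and that, for each $v$, are distribution functions in $y$ of a law concentrated on $\{Y_1,\dots,Y_n\}$. Define

$$D(r,g)=\sup_y\sum_{k=0}^K4^{-k}\,|\hat a_k(y)-r^kc_k(g_y)|.$$

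Let $(\hat\rho,\hat g)$ minimize

$$D(r,g)^2+n^{-1/2}r\tag{4}$$

over $r\in\{1/n,2/n,\dots,1\}$ and $g\in\mathcal G_n$. For each $r$, minimizing $D$ is a linear program with $O(n^2)$ variables. Here and below, ties are broken by any measurable rule.

The penalty in (4) is needed because every $r>\rho$ also explains (3), with the blurred function $T_{\rho/r}\chi_y$ in place of $\chi_y$.

*Step 3: Inverse characteristic.* Fix $y$ and cover $\mathbb R$ by a grid of cells of length $n^{-1/8}$. Mark a cell 1 if the mean of $\hat g_y$ over it is at least $1/2$, and 0 otherwise. A grid point at which the mark changes is a *switch*. For a switch $s$, let $2\ell$ be the smaller of 1 and the distance to the nearest other switch, and put

$$\hat t=s\pm\int_{s-\ell}^{s+\ell}\big(\hat g_y(v)-\tfrac12\big)\,dv.\tag{5}$$

The sign is plus if the mark to the left of $s$ is 1. The set $\hat S_y$ of all these points estimates $S_y$.

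*Step 4: Characteristic.* Let $\mathcal H_n$ be the set of numbers $1,\frac12,\frac14,\dots$ that are not smaller than $n^{-1/8}$. For $h\in\mathcal H_n$, define the local median

$$M_h(v)=\min\Big\{y:\int_{v-h}^{v+h}\hat g_y(u)\,du\ge h\Big\}.$$

With $\tau(h)=n^{-1/2}h^{-2}$, let $\hat h=\hat h(v)$ minimize

$$\Gamma(h)=\tau(h)+\max_{h'\in\mathcal H_n,\ h'\le h}\big(|M_{h'}(v)-M_h(v)|-\tau(h')\big)_+.\tag{6}$$

Our estimate is $\hat m(v)=M_{\hat h}(v)$.

## IV. Convergence of the Algorithm

We first show that consistency requires no assumption on the characteristic. We then prove the main result, which gives the rate.

*Theorem 1:* In the system of Section II, let $m$ be any Borel function. Then, for every $\epsilon>0$,

$$\gamma\{v:|\hat m(v)-m(v)|>\epsilon\}\to0\quad\text{as }n\to\infty\text{ in probability.}$$

*Proof:* If $m$ is almost everywhere constant, the claim is trivial, since $\hat m(v)$ is one of the observed outputs. Assume that it is not. Put

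$$\varepsilon_n=\sup_y\sum_{k=0}^K4^{-k}|\hat a_k(y)-a_k(y)|+20n^{-1/2}.$$

By Lemma 2, $\varepsilon_n=O_P(n^{-1/2})$.

Let $\Pi$ denote averaging with respect to $\gamma$ over the intervals of Step 2, and let $y_1<\dots<y_N$ be the distinct outputs. Define $g^*\in\mathcal G_n$ by $g^*_y=0$ for $y<y_1$, $g_y^*=\Pi\chi_{y_j}$ for $y_j\le y<y_{j+1}$, and $g_y^*=1$ for $y\ge y_N$. Let $r^*=\lceil n\rho\rceil/n$.

Each $\hat a_k$ vanishes to the left of $y_1$ and is constant on each of the other intervals just listed. Apply (3) at $y=y_j$, and in the limit $y\to\infty$ for the last interval. Using Lemma 3 and $\sum_kk4^{-k}<1$, we get $D(r^*,g^*)\le\varepsilon_n$. Hence $\hat D=D(\hat\rho,\hat g)$ satisfies

$$\hat D^2+n^{-1/2}(\hat\rho-\rho)\le\varepsilon_n^2+n^{-3/2}.\tag{7}$$

In particular, $\hat D\to0$ in probability and

$$(\hat\rho-\rho)_+\le n^{1/2}\varepsilon_n^2+n^{-1}=O_P(n^{-1/2}).\tag{8}$$

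The triangle inequality gives

$$\sup_y\sum_{k\ge0}4^{-k}|\hat\rho^kc_k(\hat g_y)-\rho^kc_k(\chi_y)|\le\hat D+\varepsilon_n,\tag{9}$$

because the terms with $k>K$ contribute at most $1/n$. Therefore

$$\delta_n:=\sup_y\|\hat g_y-\chi_y\|_\rho+n^{-1/2}\le\hat D+2\varepsilon_n+|\hat\rho-\rho|.\tag{10}$$

Fix $r_0<\rho$ and a level $y$ at which $\chi_y$ is not almost everywhere constant. The set of pairs $(r,f)$ with $0\le r\le r_0$ and $0\le f\le1$ is compact when $f$ carries the weak topology of $L^2(\gamma)$. The function $\sum_k4^{-k}|r^kc_k(f)-\rho^kc_k(\chi_y)|$ is continuous on this set. It does not vanish there, for otherwise $\chi_y$ would agree almost everywhere with the continuous function $T_{r/\rho}f$. Its minimum is thus positive, and (9) yields $P\{\hat\rho\le r_0\}\to0$. Together with (8) and (10), this shows that $\hat\rho\to\rho$ and $\delta_n\to0$ in probability.

Now, for every $y$,

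$$\int|\hat g_y-\chi_y|\,d\gamma=\sum_kc_k(1-2\chi_y)\,c_k(\hat g_y-\chi_y)\to0$$

in probability. Indeed, each term tends to zero, and the tail of the series is uniformly small by the Cauchy–Schwarz inequality.

Let $h_0$ be the smallest element of $\mathcal H_n$, and let $\bar g_y(v)$ be the mean of $\hat g_y$ over $[v-h_0,v+h_0]$. As $h_0\to0$, we have $\bar g_y\to\chi_y$ in $L^1[-R,R]$ in probability, for every $R$. Suppose that $j\epsilon<m(v)\le(j+1)\epsilon$ and that $|\bar g_y(v)-\chi_y(v)|<1/2$ for both $y=j\epsilon$ and $y=(j+1)\epsilon$. Then $j\epsilon<M_{h_0}(v)\le(j+1)\epsilon$. Finitely many integers $j$ cover all $v$ outside a set of arbitrarily small $\gamma$-measure. Hence $M_{h_0}\to m$ in $\gamma$-measure, in probability. Finally, Lemma 5 with $h_*=h_0$ gives $|\hat m-m|\le3|M_{h_0}-m|+3n^{-1/4}$. ■

*Theorem 2:* In the system of Section II, let $m$ be not almost everywhere constant, and let almost every level be sparse, as is the case for Lipschitz $m$. Then $\hat\rho-\rho=O_P(n^{-1/2})$, and the following hold.

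a) Let $y$ be any sparse level, let $\pm R\notin S_y$, and let $t_1<\dots<t_q$ be the points of $S_y$ in $[-R,R]$. With probability tending to one, $\hat S_y$ has exactly $q$ points $\hat t_1<\dots<\hat t_q$ in $[-R,R]$, and

$$\hat t_j-t_j=O_P(n^{-1/2}),\qquad j=1,\dots,q.$$

b) At almost every $v$ at which $m$ has a finite nonzero derivative,

$$\hat m(v)-m(v)=O_P(n^{-1/2}).$$

c) If $m$ is piecewise monotone, the conclusion of b) holds also at every $v$ in a neighborhood of which $m$ is constant.

*Proof:* We begin by showing that

$$\hat\rho-\rho=O_P(n^{-1/2}),\qquad\delta_n=O_P(n^{-1/2}).\tag{11}$$

The levels with $0<P\{Y_i\le y\}<1$ contain an interval. Hence some sparse level $y$ has a crossing $t$. Let $\Delta(v)=\min(1,\operatorname{dist}(v,S_y))$, and choose $0<\eta\le1$ such that $\Delta(t\pm u)=u$ for $0<u\le\eta$.

Suppose that $s=\hat\rho/\rho<1$, and put $f=T_s\hat g_y$. For $0<u\le u_0=\eta\sqrt{1-s}/4$, the values $f(t+u)$ and $f(t-u)$ differ by at most $1/2$. The corresponding values of $\chi_y$ differ by 1 for almost every such $u$. Thus

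$$\int_{t-1}^{t+1}\Delta\,|f-\chi_y|\,dv\ge\int_0^{u_0}\frac u2\,du=\frac{\eta^2(1-s)}{64}.$$

By (9), $\|f-\chi_y\|_\rho\le\hat D+\varepsilon_n$. Inequality (14) of Lemma 4 therefore gives

$$(\rho-\hat\rho)_+\le C(\hat D+\varepsilon_n)\tag{12}$$

with a nonrandom $C$. Inserting this into (7), we find

$$\hat D^2\le\varepsilon_n^2+Cn^{-1/2}(\hat D+\varepsilon_n)+n^{-3/2}.$$

So $\hat D=O_P(n^{-1/2})$, and (11) follows from (8), (12), and (10).

*Part a).* Let $\Delta$ now refer to the given level. The part of $[-R-4,R+4]$ on which $\Delta<\sqrt{\delta_n}$ has length $O(\sqrt{\delta_n})$. Applying (14) on the remaining part, we get

$$\int_{-R-4}^{R+4}|\hat g_y-\chi_y|\,dv=O_P(n^{-1/4}).$$

With probability tending to one, this integral is less than half the length of a grid cell. Then every cell in this range whose interior contains no crossing is marked with the true value of $\chi_y$. For large $n$, it follows that every switch in $[-R-3,R+3]$ lies within $n^{-1/8}$ of a crossing. Moreover, every crossing in that interval has exactly one switch that close, and the marks change there in the same direction as $\chi_y$.

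Take a crossing $t$ with $|t|\le R+1$ and its switch $s$. The number $\ell$ in (5) is within $n^{-1/8}$ of

$$\ell_0=\tfrac12\min\big(1,\operatorname{dist}(t,S_y\setminus\{t\})\big).$$

For large $n$, the interval $J=[s-\ell,s+\ell]$ thus contains no crossing but $t$, and its ends are at distance at least $\ell_0/2$ from $S_y$. Formula (5) with $\chi_y$ in place of $\hat g_y$ returns exactly $t$. Hence, by (15) and (11),

$$|\hat t-t|=\Big|\int_J(\hat g_y-\chi_y)\,dv\Big|\le2C\delta_n/\ell_0=O_P(n^{-1/2}).$$

Since always $|\hat t-s|\le1/2$, no other switch can produce a point of $[-R,R]$. As $\pm R\notin S_y$, part a) follows.

*Part b).* The levels near $m(v)$ need not all be sparse, and the constant of Lemma 4 depends on the level. We therefore select levels with a common constant.

For positive integers $R$ and $C$, let $G_{R,C}$ be the set of sparse levels at which (15) holds on $[-R,R]$ with the constant $C$. For each $R$, these sets cover almost all of $\mathbb R$. By the Lebesgue density theorem, applied to a measurable hull, almost every point of $G_{R,C}$ is a point of outer density one of that set. Hence there is a null set $\mathcal N$ with the following property. For every $y_0\notin\mathcal N$ and every $R$, there are $C$ and $x_0>0$ such that

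$$G_{R,C}\text{ meets both }[y_0+x,y_0+2x]\text{ and }[y_0-2x,y_0-x]\quad\text{for all }0<x\le x_0.\tag{13}$$

The points at which $m$ has a finite nonzero derivative are covered by countably many sets, on each of which $|m(v)-m(v')|\ge|v-v'|/j$ for some $j$. On each such set the inverse of $m$ is Lipschitz, so the preimage of $\mathcal N$ in it is null. It therefore suffices to consider $v_0$ with $y_0=m(v_0)\notin\mathcal N$ and $\beta=m'(v_0)\neq0$. We take $\beta>0$, the other case being its mirror image.

Choose $R\ge|v_0|+1$, the corresponding $C$ and $x_0$, and a fixed $h_*\in\{\frac12,\frac14,\dots\}$ such that

$$\frac\beta2\le\frac{m(v)-y_0}{v-v_0}\le2\beta\qquad\text{for }0<|v-v_0|\le2h_*.$$

For $h\in\mathcal H_n$ with $h\le h_*$, put $x=8\beta C\delta_n/h$ and $J=[v_0-h,v_0+h]$. We have $\delta_n/h^2\le n^{1/4}\delta_n\to0$ in probability. Thus, with probability tending to one, $x\le x_0$ and $4x/\beta\le h/2$ for all these $h$ at once.

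By (13), pick $y\in G_{R,C}\cap[y_0+x,y_0+2x]$. This level may depend on the data, since $\delta_n$ bounds the error at all levels. We have

$$\chi_y=1\text{ on }[v_0-2h_*,\,v_0+x/(2\beta)],\qquad\chi_y=0\text{ on }(v_0+4x/\beta,\,v_0+2h_*].$$

The ends of $J$ are therefore at distance at least $h/2$ from $S_y$, and (15) gives

$$\int_J\hat g_y\,dv\ge h+\frac x{2\beta}-\frac{2C\delta_n}h>h.$$

Hence $M_h(v_0)\le y_0+2x$. In the same way, a level $y\in G_{R,C}\cap[y_0-2x,y_0-x]$ gives $\int_J\hat g_y\,dv<h$. Since $\hat g_y$ is nondecreasing in $y$, it follows that $M_h(v_0)\ge y_0-2x$. Altogether, for all $h\le h_*$ in $\mathcal H_n$,

$$|M_h(v_0)-y_0|\le\frac{16\beta C\delta_n}h\le\frac{\tau(h)}2+128\beta^2C^2n^{1/2}\delta_n^2.$$

The last term is $O_P(n^{-1/2})$ by (11), and $\tau(h_*)=O(n^{-1/2})$. Lemma 5 completes the proof of b).

*Part c).* Let $m=y_0$ on $[v_0-2h_*,v_0+2h_*]$, with $h_*\in\{\frac12,\frac14,\dots\}$. Both $\chi_{y_0}$ and $\chi^-=\mathbf 1\{m<y_0\}$ are sparse. Letting $y\uparrow y_0$ in (10) shows that the left limit $\hat g_{y_0-}$ satisfies $\|\hat g_{y_0-}-\chi^-\|_\rho\le\delta_n$. For $h\le h_*$ and $J$ as above, (15) gives

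$$\int_J\hat g_{y_0}\,dv\ge2h-C\delta_n/h_*,\qquad\int_J\hat g_{y_0-}\,dv\le C\delta_n/h_*.$$

With probability tending to one, $M_h(v_0)=y_0$ for all such $h\in\mathcal H_n$. Lemma 5 applies again. ■

In the invertible case, the regression estimated in [1] is $\mu(y)=\rho\sigma_um^{-1}(y)$. Theorem 2 a) thus contains the following result.

*Corollary:* Let $m$ be continuous and one-to-one, and let $\hat t$ be the point of $\hat S_y$ nearest to zero (zero if $\hat S_y$ is empty). Then $\hat\rho\hat\sigma\hat t-\mu(y)=O_P(n^{-1/2})$ at every $y$ in the range of $m$.

## V. Limits of Accuracy

We now show that the rate in Theorem 2, its pointwise character, and the exclusion of zero derivatives are all unavoidable. The estimates considered may use the whole input sequence, the impulse response, and the noise variance.

*Theorem 3:* In the system of Section II, let the noise be white with variance $\sigma^2>0$. Let $\tilde m_n$ be any sequence of estimates, jointly measurable in the data and $v$.

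a) For any Borel $m$, the laws of the data under $m$ and $m(\cdot-\sigma n^{-1/2})$ are at total variation distance at most $1/2$. Hence, for large $n$ and under one of these two characteristics, any estimate of a crossing errs by a fixed multiple of $n^{-1/2}$ with probability at least $1/4$. The same holds for a value $m(v)$ with $m'(v)\ne0$.

b) For every $v_0$ and $n\geq2$, there is a 1-Lipschitz $m$ with $m'(v_0)\ne0$ for which $|\tilde m_n(v_0)-m(v_0)|\ge\sigma(8\log n)^{-1/2}$ with probability at least $1/2-o(1)$.

c) There are a 1-Lipschitz $m$, not depending on $n$, and a set of positive measure on which $m'=0$, such that at no point $v$ of this set is $\tilde m_n(v)-m(v)=O_P(n^{-\alpha})$ for any $\alpha>0$.

*Proof:* We use the standard two-point bound. If two laws are at total variation distance at most $\epsilon$ and the estimated quantities differ by $2b$, then the two probabilities of an error of at least $b$ add up to at least $1-\epsilon$. Given the input, the $V_i$ are independent and normal, with means $W_i$ and variance $\sigma^2$.

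*Part a).* Shifting every $V_i$ by $\sigma n^{-1/2}$ gives a Kullback–Leibler divergence of $1/2$. Apply Pinsker's inequality.

*Part b).* Take $m_\pm(v)=\pm\omega^{-1}\sin(\omega(v-v_0)+\pi/4)$ with $\omega=2\sigma^{-1}\sqrt{\log n}$. These functions differ by a shift of half a period. Given $W_i$, the Fourier series of the density of $\omega V_i$ modulo $2\pi$ shows that this density is within $O(e^{-\omega^2\sigma^2/2})=O(n^{-2})$ of the uniform one. The laws of the data are therefore at distance $O(1/n)$, while $m_+(v_0)-m_-(v_0)=\sqrt2/\omega$.

*Part c).* We use Prouhet's signs $e_i=(-1)^{\text{sum of the binary digits of }i}$. Call $[0,1]$ the plateau of stage 0. At stage $l\ge1$, put $j=2^l$ and divide each plateau of stage $l-1$ into $2^j$ cells of equal length $w_l$. Let $b_l=2^{-l-2}w_l$. On the $i$th cell of each plateau, $0\le i<2^j$, set

$$f_l(v)=e_i\min(b_l,\text{ distance from }v\text{ to the ends of the cell}),$$

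and set $f_l=0$ elsewhere. The plateaus of stage $l$ are the intervals on which $|f_l|=b_l$.

The set $B$ of points lying in a plateau of every stage has measure $\prod_l(1-2^{-l-1})\ge1/2$. Also $w_l\ge2^{1-2j}$, so that $b_l\ge2^{-3j}$. For $\theta_l\in\{-1,1\}$, define $m_\theta=\sum_l\theta_lf_l$. The sloping parts of the $f_l$ are disjoint and lie outside $B$. Hence $m_\theta$ is 1-Lipschitz and $m_\theta'=0$ almost everywhere on $B$.

Fix all signs except $\theta_l$. Within one plateau of stage $l-1$, with cells starting at points $x_i$, we have $m_\theta(x_i+u)=F(\theta_le_i,u)$ for a function $F$ that does not depend on $i$. Let $\phi_\sigma$ be the noise density and $A$ a Borel set. When $\theta_l$ is reversed, the contribution of this plateau to the conditional probability that an output lies in $A$, given $W=w$, changes by at most

$$\int_0^{w_l}\Big|\sum_ie_i\phi_\sigma(x_i+u-w)\Big|\,du.$$

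The sum is a finite difference of order $j$ with steps $w_l,2w_l,\dots,2^{j-1}w_l$. The product of these steps is at most $2^{-j^2/2}$, and Fourier inversion gives $\sup|\phi_\sigma^{(j)}|\le j^{j/2}\sigma^{-j-1}$. Summing over the plateaus, we bound the total variation distance for one observation by $2^{-j^2/2}j^{j/2}\sigma^{-j-1}$. For $n_l=2^{j^2/4}$ observations, the distance thus tends to zero as $l\to\infty$, uniformly in the other signs.

Reversing $\theta_l$ changes $m_\theta(v)$ by $2b_l$ for every $v\in B$. Let

$$\pi_l(\theta,v)=P_\theta\{|\tilde m_{n_l}(v)-m_\theta(v)|\ge b_l\}.$$

Its average over independent fair signs and over $v\in B$ is at least $1/2-o(1)$. By Fatou's lemma, the average of $\limsup_l\pi_l$ is at least $1/2$. So, for some $\theta$, we have $\limsup_l\pi_l(\theta,v)\ge1/4$ on a subset of $B$ of positive measure. Since $n_l^\alpha b_l\to\infty$ for every $\alpha>0$, the proof is complete. ■

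## VI. Final Remarks and Conclusion

In a Gaussian Wiener system, invertibility is needed neither for consistency nor for the parametric rate. Inverting (3) for a general function is severely ill-posed. However, $\chi_y$ is an extreme point of the set of functions with values in $[0,1]$, and at a sparse level this makes the inversion stable. Theorem 2 covers, among others, $|v|$, $\sin v$, all nonconstant polynomials, dead zones, saturations, and quantizers with finitely many levels.

The constants in Theorem 2 depend on the system and on the point, and by Theorem 3 they cannot be uniform over Lipschitz characteristics. The proofs rely on Gaussian signals and on exact measurement of the output. We have not derived a limit law or examined the algorithm numerically.

## Appendix

*Lemma 1:* If $m$ is piecewise monotone, every level is sparse. If $m$ has locally bounded variation and $\int(1+v^2)^{-1}|dm(v)|<\infty$, almost every level is sparse. If, in the latter case, $m$ is continuous, then $S_y=m^{-1}(y)$ for almost every $y$.

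*Proof:* In the first case $\{m\le y\}$ is a finite union of intervals. In the second, we use the coarea formula [21, Th. 3.40]. It states that, for almost every $y$, $\chi_y$ agrees almost everywhere with a step function having a locally finite set $S_y$ of jumps, and that the counting measures of the sets $S_y$ integrate to the variation measure of $m$. Thus

$$\int\sum_{t\in S_y}\frac1{1+t^2}\,dy\le\int\frac{|dm(v)|}{1+v^2}<\infty.$$

The sum is finite for almost every $y$, and (2) follows by dominated convergence.

For continuous $m$, clearly $S_y\subseteq m^{-1}(y)$. By Banach's indicatrix theorem, $m^{-1}(y)$ is locally finite for almost every $y$. Each of its points is then a crossing or a strict local extremum, and there are only countably many strict local extrema. ■

Mehler's formula gives $\sum_k4^{-k}H_k(x)^2=(16/15)^{1/2}e^{x^2/5}$. Since $H_k'=\sqrt kH_{k-1}$, we obtain $|H_k'(x)|\le k2^ke^{x^2/10}$. The next two lemmas use the resulting bound

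$$\sum_k4^{-k}|H_k'(x)|\le2e^{x^2/10}.\tag{$*$}$$

*Lemma 2:* $\ \sup_y\sum_{k\le K}4^{-k}|\hat a_k(y)-a_k(y)|=O_P(n^{-1/2})$.

*Proof:* Let $\tilde a_k$ be defined as $\hat a_k$, with $\sigma_u$ in place of $\hat\sigma$. Put $c=\sigma_u/\hat\sigma=1+O_P(n^{-1/2})$ and $x_i=U_{i-d}/\sigma_u$. When $c\le2$, the bound $(*)$ gives

$$\sup_y\sum_{k\le K}4^{-k}|\hat a_k(y)-\tilde a_k(y)|\le\frac{2|c-1|}n\sum_i|x_i|e^{2x_i^2/5}.$$

The terms of the last sum have finite mean, so the right side is $O_P(n^{-1/2})$. It remains to show that $E\sup_y|\tilde a_k(y)-a_k(y)|\le Cn^{-1/2}$, with $C$ independent of $k$.

Write $(U_{i-d},V_i)$ as a fixed linear image of a standard normal vector $\xi_i$, of dimension 2, or of dimension 1 if $\rho=1$. Then $H_k(x_i)\mathbf 1\{Y_i\le y\}=F_y(\xi_i)$, where $EF_y(\xi_i)^2\le1$. The matrices $\Sigma_j=E\xi_0\xi_j^T$ have summable operator norms. Choose $L$ with $\sum_{j\ne0}\|\Sigma_{jL}\|\le1/2$. It suffices to treat each residue class of indices modulo $L$ separately. Consider one class, of size $N\le n$.

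The joint covariance matrix $\Sigma$ of its vectors satisfies $\Sigma\ge I/2$. We may therefore split off a white component and write $\xi_i=(\zeta_i+\eta_i)/\sqrt2$. Here the $\eta_i$ are independent standard normal vectors, and $\zeta$ is an independent Gaussian sequence with covariance $2\Sigma-I$. Each $\zeta_i$ is standard normal.

Given $\zeta$, the $\xi_i$ are independent. Symmetrize with independent fair signs. As $y$ varies, the symmetrized sum runs through partial sums taken in the order of increasing $Y_i$. Doob's inequality thus yields

$$E\sup_y\Big|\sum_i\big(F_y(\xi_i)-E[F_y(\xi_i)\mid\zeta]\big)\Big|^2\le16N.$$

In terms of the product Hermite polynomials $H_\nu$, we have

$$E[F_y(\xi_i)\mid\zeta]=\sum_\nu2^{-|\nu|/2}c_\nu(F_y)H_\nu(\zeta_i).$$

By the Cauchy–Schwarz inequality,

$$\sup_y\Big|\sum_i\big(E[F_y(\xi_i)\mid\zeta]-EF_y(\xi_i)\big)\Big|^2\le\sum_{\nu\ne0}2^{-|\nu|}\Big(\sum_iH_\nu(\zeta_i)\Big)^2.$$

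The correlation between square integrable functions of two jointly Gaussian standard vectors is at most the operator norm of their cross-covariance matrix [22]. Hence $E(\sum_iH_\nu(\zeta_i))^2\le2N$ for $\nu\neq0$. The right side of the last display therefore has mean at most $8N$. ■

*Lemma 3:* For $0\le f\le1$, we have $\sum_k4^{-k}|c_k(f-\Pi f)|\le19n^{-1/2}$.

*Proof:* We have $|c_k(f-\Pi f)|\le\int|H_k-\Pi H_k|\,d\gamma$. On an interval $I$ with $\gamma(I)=1/n$,

$$\int_I|H_k-\Pi H_k|\,d\gamma\le2n\int_I|H_k'(s)|\,\gamma\big(I\cap(-\infty,s)\big)\,\gamma\big(I\cap(s,\infty)\big)\,ds.$$

Both masses are at most $1/n$, and one of them is at most $e^{-s^2/2}$. Their product is thus at most $n^{-3/2}e^{-s^2/4}$. Summing over $I$ and $k$ and using $(*)$, we obtain the bound $4n^{-1/2}\int e^{-3s^2/20}ds\le19n^{-1/2}$. ■

*Lemma 4:* Let $\chi$ be sparse, with set of crossings $S$. Let $\Delta(v)=\min(1,\operatorname{dist}(v,S))$, with $\Delta=1$ if $S$ is empty. For every $R$ there is a constant $C$, depending only on $\chi$, $\rho$, and $R$, such that every Borel $f:\mathbb R\to[0,1]$ satisfies

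$$\int_{-R}^R\Delta\,|f-\chi|\,dv\le C\|f-\chi\|_\rho,\tag{14}$$

and, for all $a<b$ in $[-R,R]\setminus S$,

$$\Big|\int_a^b(f-\chi)\,dv\Big|\le\frac{C\|f-\chi\|_\rho}{\min(\Delta(a),\Delta(b))}.\tag{15}$$

*Proof:* Call an entire function $q$ *admissible* if, for every $\epsilon>0$, there is $C_\epsilon$ with $|q(z)|\le C_\epsilon e^{\epsilon|z|^2}$ for all complex $z$. For such $q$, integration by parts gives $c_k(q)=(k!)^{-1/2}\int q^{(k)}d\gamma$. For $k\geq1$, Cauchy's estimate on a circle of radius $\sqrt{k/(4\epsilon)}$ gives

$$|q^{(k)}(v)|\le C_\epsilon\,k!\,(4e\epsilon/k)^{k/2}e^{2\epsilon v^2}.$$

Since $k!\le k^k$, we get $|c_k(q)|\le C_\epsilon'(4e\epsilon)^{k/2}$ for $\epsilon<1/4$. Take $\epsilon$ so small that $4e\epsilon\le(\rho/4)^2$. Parseval's identity then yields

$$\Big|\int q\,(f-\chi)\,d\gamma\Big|\le C_q\|f-\chi\|_\rho.\tag{16}$$

We next construct an admissible function that changes sign together with $\chi$. Let

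$$\Psi(z)=(1-z)e^z(1+z^2/2).$$

The last factor adds two nonreal zeros and cancels the quadratic term, in the spirit of Lindelöf's classical theorem on entire functions of integer order. Thus $\Psi(z)=1+O(|z|^3)$ near zero, and $\log|\Psi(z)|\le C\min(|z|,|z|^3)$ everywhere. Define

$$p(z)=\pm z^{\mathbf 1\{0\in S\}}\prod_{t\in S\setminus\{0\}}\Psi(z/t).$$

Summing over dyadic blocks of $S$ and using (2), we find, as $r\to\infty$,

$$\sum_{0<|t|\le r}|t|^{-1}=o(r),\qquad\sum_{|t|>r}|t|^{-3}=o(1/r).$$

The product therefore converges locally uniformly, and $\log|p(z)|\le o(|z|^2)$. So $p$ is admissible. It is real on the real line, and its real zeros are simple and form the set $S$. Choose its sign so that $p\,(2\chi-1)\ge0$ almost everywhere. Because $0\le f\le1$, we have $|p|\,|f-\chi|=p\,(\chi-f)$ almost everywhere, and (16) gives

$$\int|p|\,|f-\chi|\,d\gamma\le C\|f-\chi\|_\rho.\tag{17}$$

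As the zeros are simple, $|p|\phi\ge c\Delta$ on $[-R-1,R+1]$ for some $c>0$. This proves (14).

For each of the finitely many $t\in S\cap[-R,R]$, the function

$$q_t(z)=\frac{p(z)}{(z-t)\,p'(t)\,\phi(t)}$$

is admissible. The product $q_t\phi$ equals 1 at $t$ and 0 at the other points of $S$. Put

$$Q=\phi\sum_{t\in S\cap[a,b]}q_t,\qquad\vartheta=\min(\Delta(a),\Delta(b)).$$

There are only finitely many possible functions $Q$. We claim that, with $C$ independent of $a$ and $b$,

$$|\mathbf 1_{[a,b]}-Q|\le C|p|\phi/\vartheta\quad\text{on }\mathbb R.\tag{18}$$

There are three cases.

- If $|v|>R+1$, the indicator vanishes and $|v-t|\ge1$ in each $q_t$. Hence $|Q(v)|\le C|p(v)|\phi(v)$.
- If $|v|\le R+1$ and $\Delta(v)\ge\vartheta$, the left side of (18) is bounded, while $|p(v)|\phi(v)/\vartheta\ge c$.
- If $|v|\le R+1$ and $\Delta(v)<\vartheta$, let $t\in S$ be nearest to $v$. Neither $a$ nor $b$ lies between $v$ and $t$, so $\mathbf 1_{[a,b]}(v)=\mathbf 1_{[a,b]}(t)=Q(t)$. Since $Q$ is Lipschitz on $[-R-2,R+2]$, the left side is at most $C\Delta(v)\le C|p(v)|\phi(v)/c$.

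This proves (18). Consequently,

$$\Big|\int_a^b(f-\chi)\,dv\Big|\le\sum_{t\in S\cap[a,b]}\Big|\int q_t\,(f-\chi)\,d\gamma\Big|+\frac C\vartheta\int|p|\,|f-\chi|\,d\gamma,$$

and (15) follows from (16) and (17). ■

*Lemma 5:* Fix $v$, a real number $z$, and $h_*\in\mathcal H_n$. Let

$$b=\max_{h\in\mathcal H_n,\ h\le h_*}\big(|M_h(v)-z|-\tau(h)/2\big)_+.$$

Then $|\hat m(v)-z|\le3b+3\tau(h_*)$.

*Proof:* For $h\le h_*$, we have $|M_h-M_{h_*}|\le2b+\tau(h)$, because $\tau$ is decreasing. Hence, by (6),

$$\Gamma(\hat h)\le\Gamma(h_*)\le\tau(h_*)+2b.$$

If $\hat h\le h_*$, then $|M_{\hat h}-z|\le b+\tau(\hat h)/2\le b+\Gamma(\hat h)/2$. If $\hat h>h_*$, then $|M_{\hat h}-M_{h_*}|\le\Gamma(\hat h)+\tau(h_*)$, while $|M_{h_*}-z|\le b+\tau(h_*)/2$. The bound follows in both cases. ■

## References

[1] W. Greblicki, "Nonparametric identification of Wiener systems", *IEEE Transactions on Information Theory*, vol. 38, pp. 1487–1493, 1992.

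[2] W. Greblicki and M. Pawlak, *Nonparametric System Identification*. Cambridge: Cambridge University Press, 2008.

[3] C. A. J. Klaassen and J. A. Wellner, "Efficient estimation in the bivariate normal copula model: normal margins are least favourable", *Bernoulli*, vol. 3, pp. 55–77, 1997.

[4] J. L. Horowitz, "Semiparametric estimation of a regression model with an unknown transformation of the dependent variable", *Econometrica*, vol. 64, pp. 103–137, 1996.

[5] W. Greblicki, "Nonparametric approach to Wiener system identification", *IEEE Transactions on Circuits and Systems I*, vol. 44, pp. 538–545, 1997.

[6] M. Pawlak, Z. Hasiewicz, and P. Wachel, "On nonparametric identification of Wiener systems", *IEEE Transactions on Signal Processing*, vol. 55, pp. 482–492, 2007.

[7] G. Mzyk, "A censored sample mean approach to nonparametric identification of nonlinearities in Wiener systems", *IEEE Transactions on Circuits and Systems II*, vol. 54, pp. 897–901, 2007.

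[8] A. Hagenblad, L. Ljung, and A. Wills, "Maximum likelihood identification of Wiener models", *Automatica*, vol. 44, pp. 2697–2705, 2008.

[9] Q. Song and H. F. Chen, "Identification of Wiener systems with internal noise", *Journal of Systems Science and Complexity*, vol. 21, pp. 378–393, 2008.

[10] A. Delaigle, P. Hall, and P. Qiu, "Nonparametric methods for solving the Berkson errors-in-variables problem", *Journal of the Royal Statistical Society B*, vol. 68, pp. 201–220, 2006.

[11] A. Meister, "Nonparametric Berkson regression under normal measurement error and bounded design", *Journal of Multivariate Analysis*, vol. 101, pp. 1179–1189, 2010.

[12] S. M. Schennach, "Regressions with Berkson errors in covariates: A nonparametric approach", *Annals of Statistics*, vol. 41, pp. 1642–1668, 2013.

[13] A. S. Lewis, "Superresolution in the Markov moment problem", *Journal of Mathematical Analysis and Applications*, vol. 197, pp. 774–780, 1996.

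[14] F. Gamboa and E. Gassiat, "Sets of superresolution and the maximum entropy method on the mean", *SIAM Journal on Mathematical Analysis*, vol. 27, pp. 1129–1152, 1996.

[15] M. Putinar, "Superresolution of principal semi-algebraic sets", arXiv:2008.05595, 2020.

[16] E. J. Candès and C. Fernandez-Granda, "Super-resolution from noisy data", *Journal of Fourier Analysis and Applications*, vol. 19, pp. 1229–1254, 2013.

[17] B. G. Lindsay, "Moment matrices: Applications in mixtures", *Annals of Statistics*, vol. 17, pp. 722–740, 1989.

[18] Y. Wu and P. Yang, "Optimal estimation of Gaussian mixtures via denoised method of moments", *Annals of Statistics*, vol. 48, pp. 1981–2007, 2020.

[19] M. Burger and S. Osher, "Convergence rates of convex variational regularization", *Inverse Problems*, vol. 20, pp. 1411–1421, 2004.

[20] A. Goldenshluger and O. Lepski, "Bandwidth selection in kernel density estimation: Oracle inequalities and adaptive minimax optimality", *Annals of Statistics*, vol. 39, pp. 1608–1632, 2011.

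[21] L. Ambrosio, N. Fusco, and D. Pallara, *Functions of Bounded Variation and Free Discontinuity Problems*. Oxford: Oxford University Press, 2000.

[22] A. N. Kolmogorov and Yu. A. Rozanov, "On strong mixing conditions for stationary Gaussian processes", *Theory of Probability and its Applications*, vol. 5, pp. 204–208, 1960.
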